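# How Many On-Policy Rounds Does Hybrid RL Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The hybrid actor-critic method of Zhou, Sekhari, Song and Sun (2023) competes with any policy covered by offline data, using regression in place of pessimism. It collects fresh on-policy data about $H^2\log A/\varepsilon^2$ times, where $H$ is the effective horizon, $A$ is the number of actions and $\varepsilon$ is the normalized accuracy. We determine how far this count can be reduced. With a sufficiently large polynomial budget of $N$ episodes, the answer is
$$\Theta\Big(\frac{H\log A}{\varepsilon\log N}\Big).$$
Our main result is the lower bound. Assuming one-way functions, it holds for every polynomial-time learner, on problems with exact Bellman completeness, offline concentrability at most 2, and Bellman backups that can be fitted in polynomial time. A lazy actor-critic attains the bound. We also give an unconditional lower bound for learners with an exact least-squares oracle, which is tight at constant accuracy.

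## 1 Introduction

An on-policy method returns to the environment after every policy update. Episodes from one policy can be gathered in parallel, but successive deployments cannot. The number of these *rounds* is therefore a cost separate from the number of samples.

Offline data might be expected to remove most of this cost. Under Bellman completeness and coverage of one comparator policy, pessimistic methods need no interaction at all (Xie et al., 2021a). They do, however, solve a difficult optimization problem. Zhou et al. (2023) showed that regression suffices if the learner may also interact. Their Hybrid Actor-Critic (HAC) uses $O(H^2(\log A+C_{\rm off}^2)/\varepsilon^2)$ rounds, where $C_{\rm off}$ measures offline coverage. In the Bellman-complete case, these rounds serve only to make the computation easier. This raises a question:

> **How many on-policy rounds does it take to replace pessimism by regression?**

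Since no rounds are needed statistically, a lower bound must be computational. It must also hold on instances where regression is easy. We prove the following.

- **Lower bound (Theorem 1).** Every polynomial-time learner needs $\Omega(H\log A/(\varepsilon\log N))$ rounds, even when Bellman backups can be fitted in polynomial time. No choice of step size, replay or exploration gives convergence in $\mathrm{poly}(H,\log(1/\varepsilon))$ rounds.
- **Matching algorithm (Theorem 2).** This many rounds suffice whenever backups can be fitted. This improves on HAC by a factor of order $H\log N/\varepsilon$ and removes the dependence of the round count on coverage.
- **Exact least squares (Theorem 3).** Even an oracle that solves arbitrary weighted least-squares problems with bounded labels leaves a need for $\Omega(H\log A\log(1/\varepsilon)/\log N)$ rounds.

The factor $1/\varepsilon$ is the main difficulty. A single combination lock forces only about $H\log A/\log N$ rounds, and independent locks can be opened simultaneously. We couple about $1/\varepsilon$ locks so that they must be opened one after another, although each episode meets only one of them.

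## 2 Related works

**Hybrid RL.** Song et al. (2023) obtain regression-based guarantees under low bilinear rank, an assumption that Zhou et al. (2023) avoid. Xie et al. (2021b) prove tabular lower bounds on the number of samples. These works give no lower bound on rounds.

**Few deployments.** For online learning in linear MDPs, Huang et al. (2022) prove that $\tilde\Omega(H)$ deployments are needed, and $\Omega(dH)$ if policies are deterministic. Zhang et al. (2022) prove a tabular bound of order $H/\log_A N+\log\log N$. We borrow their observation that a learner advances only logarithmically far into a lock per round. Neither bound allows covering offline data or grows polynomially in $1/\varepsilon$. Karbasi and Larsen (2024) study a related trade-off between rounds and work in boosting.

**Computational separations.** Golowich, Moitra and Rohatgi (2024) show that reward-free exploration is cryptographically harder than regression. We study a setting where regression does suffice and ask how much adaptivity it requires.

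**Borrowed techniques.** Letting labeled examples disclose a secret key goes back to Decatur, Goldreich and Ron (1999) and Servedio (2000). The uncovered intermediate states in Theorem 3 resemble those of Foster et al. (2022). Our algorithm combines HAC with a trust region (Schulman et al., 2015), and its analysis uses the usual natural policy gradient potential (Agarwal et al., 2021).

## 3 Preliminaries

We consider a discounted MDP with $A\ge2$ actions, rewards in $[0,1]$, and effective horizon $H=1/(1-\gamma)\ge2$. As in Zhou et al., the first pair $(s_0,a_0)$ is drawn from a distribution $\mu_0$. We normalize values to $[0,1]$:
$$V^\pi=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^tr_t,\qquad \mathcal T^\pi f(s,a)=(1-\gamma)r(s,a)+\gamma\,\mathbb E[f(s',\pi)\mid s,a].$$
Here $f(s,\pi)=\mathbb E_{a\sim\pi(s)}f(s,a)$. Our accuracy $\varepsilon$ corresponds to $\varepsilon H$ in their units. We write $d^\pi$ for the discounted state-action occupancy and $\mathcal F$ for a class of $[0,1]$-valued functions.

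The learner may draw offline transitions $(s,a,r,s')$ with $(s,a)\sim\nu$ at any time. In a **round**, it commits to a nonempty list of policies and then observes one episode from each. The policies may be randomized and may depend on the history within an episode. We write $R$ for the number of rounds and $N\ge2$ for the budget of online episodes. The learner **succeeds** against a comparator $\pi^e$ if its output satisfies $V^{\hat\pi}\ge V^{\pi^e}-\varepsilon$. A polynomial-time learner describes its policies by circuits.

**Definition 1 (Backup solver).** A backup solver receives $\xi,\delta>0$ and i.i.d. examples $(s,a,y)$ with
$$(s,a)\sim\mu=\tfrac12(\nu+d^\beta),\qquad y\in[0,1],\qquad \mathbb E[y\mid s,a]=\mathcal T^\pi f(s,a).$$
With probability at least $1-\delta$, it returns $\hat f\in\mathcal F$ with $\|\hat f-\mathcal T^\pi f\|_{2,\mu}\le\xi$. It must work for all $f\in\mathcal F$ and all stationary policies $\pi,\beta$, without being told them.

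Under Bellman completeness, least squares over $\mathcal F$ is a backup solver. A backup solver is also all that HAC needs in this case. Its analysis uses only that each fitted function has population loss at most slightly above that of the exact backup (Zhou et al., Appendix B). Definition 1 with $\beta=\pi$ provides this.

## 4 Lazy Hybrid Actor-Critic

Our algorithm keeps using data from the last deployed policy $\beta$ until the current policy moves too far from it. For full-support policies, define
$$W_t=\prod_{i=1}^t\frac{\pi(a_i|s_i)}{\beta(a_i|s_i)},\qquad \tau=\inf\{t:W_t>\kappa\},\qquad \mathrm{esc}_\beta(\pi)=\mathbb E_\pi[\gamma^\tau].$$
Let $t_*$ be an independent time with $\Pr(t_*\ge t)=\gamma^t$. A change of measure gives
$$1-\mathrm{esc}_\beta(\pi)=\mathbb E_\beta\big[W_{t_*}\mathbf 1\{t_*<\tau\}\big].$$
The integrand lies in $[0,\kappa]$, so episodes of $\beta$ suffice to estimate this escape probability.

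**Algorithm 1 (Lazy HAC).** The inputs are $\varepsilon$, $\kappa\ge8$, and a bound $C$ on the transfer coefficient (Definition 2). Set
$$\varepsilon_0=\frac{\varepsilon}{10},\quad \eta=\frac{\varepsilon_0}{H},\quad \xi=\frac{\varepsilon_0}{3H\max\{\kappa,C\}},\quad K=\Big\lceil\frac1\xi\Big\rceil,$$
$$T=\Big\lceil\frac{H\ln A}{\eta\varepsilon_0}\Big\rceil,\qquad R_{\max}=2+\Big\lfloor\frac{6H\ln A}{\varepsilon_0\ln\kappa}\Big\rfloor.$$
Let $\pi_1$ be uniform and deploy $\beta=\pi_1$. For $j=1,\dots,T$:

1. Estimate $\mathrm{esc}_\beta(\pi_j)$ to within $\varepsilon_0$. If the estimate exceeds $2\varepsilon_0$, set $\beta=\pi_j$ and deploy it in a new round.
2. Take any $f^{(0)}\in\mathcal F$. For $k=1,\dots,K$, fit $f^{(k)}$ to $\mathcal T^{\pi_j}f^{(k-1)}$ with the backup solver at accuracy $\xi$. Let $f_j=\frac1K\sum_{k=1}^Kf^{(k)}$.
3. Estimate $\hat V_j=\mathbb E_{\mu_0}f_j$ to within $\varepsilon_0$. Leave the loop if $R_{\max}$ rounds have been used.
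4. Set $\pi_{j+1}(a|s)\propto\pi_j(a|s)\exp(\eta f_j(s,a))$.

Return the $\pi_j$ with the largest estimate in step 3.

Each round collects enough episodes for $T$ iterations, and each episode is used once. The transition at time $t_*$ of an episode supplies a sample from $d^\beta$.

## 5 Theoretical Analysis

We use the hypotheses of the Bellman-complete case of Zhou et al.'s Theorem 1, with zero approximation error.

**Assumption 1 (Realizability and completeness).** For every stationary $\pi$ and every $f\in\mathcal F$, both $Q^\pi$ and $\mathcal T^\pi f$ belong to $\mathcal F$.

Such classes are generally infinite. We measure their size by metric entropy, the logarithm of the sup-norm covering number.

**Definition 2 (Coverage).** The concentrability is $\bar C=\|d^{\pi^e}/\nu\|_\infty$. The transfer coefficient $C_{\rm off}$ is the least $C\ge0$ such that
$$\mathbb E_{d^{\pi^e}}[\mathcal T^\pi f-f']\le C\,\|\mathcal T^\pi f-f'\|_{2,\nu}\quad\text{for all }\pi\text{ and all }f,f'\in\mathcal F.$$

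Since $C_{\rm off}\le\sqrt{\bar C}$, we state lower bounds with $\bar C$ and the upper bound with $C_{\rm off}$.

**Theorem 1 (Lower bound).** *Assume that one-way functions secure against polynomial-size circuits exist. Let the integers $H,\ell$ and the accuracy $\varepsilon$ depend on a size parameter $n$, with*
$$(\log_2 n)^3\le H\le n,\qquad A=2^\ell,\quad 1\le\ell\le n,\qquad 1/n\le\varepsilon\le 1/256.$$
*There are a known, efficiently evaluable class $\mathcal F$ and a distribution over MDPs and offline distributions with the following properties.*

- *Every instance satisfies Assumption 1 and has an optimal policy $\pi^e$ with $\bar C\le2$. The metric entropy of $\mathcal F$ at scale $\xi$ is $\mathrm{poly}(n)\log(2/\xi)$.*
- *One backup solver works for every instance, with time and sample size $\mathrm{poly}(n,1/\xi,\log(1/\delta))$.*
- *For all large $n$, every polynomial-time learner that uses at most $N$ episodes and*
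$$R\le\frac{H\log A}{2000\,\varepsilon\log N}$$
*rounds fails with probability at least $1/2$.*

The learner need not use $\mathcal F$ or the solver, and it may draw any polynomial number of offline samples. With two actions and a polylogarithmic horizon, it still needs $\tilde\Omega(1/\varepsilon)$ rounds.

**Theorem 2 (Upper bound).** *Suppose that Assumption 1 holds and $C_{\rm off}\le C$. With probability at least $1-\delta$, Algorithm 1 succeeds using at most*
$$2+\frac{60H\ln A}{\varepsilon\ln\kappa}$$
*rounds. The number of solver calls, their inverse accuracy, and the number of additional episodes are all $\mathrm{poly}(\kappa,H,C,\log A,1/\varepsilon,\log(1/\delta))$.*

On the instances of Theorem 1, Algorithm 1 uses at most $(\kappa n)^{c}$ episodes for an absolute constant $c$. Given a polynomial budget $N\ge n^{2c}$, choose $\kappa=N^{1/(2c)}$. The two theorems then agree up to an absolute constant. As with HAC, evaluating the softmax takes time polynomial in $A$, so both theorems concern polynomial-time learners when $A\le\mathrm{poly}(n)$.

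### 5.1 Exact least squares

A backup solver need not answer arbitrary regression queries. A learner with a stronger oracle could try to imitate pessimism by inventing low labels for unfamiliar states.

An **exact oracle** accepts any finite list of points $(s_i,a_i)$, weights $w_i\ge0$ and labels $y_i\in[0,1]$. It returns the full table of a minimizer of $\sum_iw_i(f(s_i,a_i)-y_i)^2$ over $\mathcal F$. Ties are broken by a rule fixed with the instance. In the next theorem the learner accesses $\mathcal F$ only through this oracle, and its computation is unlimited.

**Theorem 3 (Unconditional lower bound).** *Let $2\le A\le N$ and $\varepsilon\le2^{-12}$. There is a distribution over instances satisfying Assumption 1, with $\bar C\le A$ and metric entropy $\mathrm{poly}(H,A,\log(N/\varepsilon))\log(2/\xi)$, for which the following holds. Every learner that uses at most $N$ oracle calls, $N$ offline samples and $N$ episodes fails with probability at least $1/2$ if*
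$$R+1\le\frac{H\ln(1/\varepsilon)\log A}{168\log N}.$$

An exact oracle is a backup solver. Hence Theorem 2 matches this bound for constant $\varepsilon$, once $N$ exceeds a fixed polynomial in $H$ and $A$.

## 6 A Relay of Combination Locks

This section describes the instance behind Theorem 1.

**The idea.** Nature sends each episode to one of $J\approx1/\varepsilon$ locks. Between locks $p$ and $p+1$ is a *gate*, which the agent plays before it knows which lock it will face. Playing gate $p$ incorrectly makes lock $p+1$ a free win, but spoils lock $p$ unless that lock is itself free.

An uninformed learner therefore wins everywhere except at lock 1. Working through lock 1 discloses how to play gate 1. Playing that gate correctly repairs lock 1, but lock 2 stops being free. The loss moves from one lock to the next and disappears only at the end.

**Positions.** Let $J=2^D$ be the largest power of two below $1/(64\varepsilon)$. Then $J-1\ge1/(256\varepsilon)$. Take a complete binary tree whose leaves, from left to right, are locks $1,\dots,J$. Its internal nodes are the gates, with gate $p$ the lowest common ancestor of locks $p$ and $p+1$.

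After a dummy start state, an episode enters the root. It spends $u=\lfloor H/D\rfloor$ steps at each gate and then moves to a uniformly random child. It spends up to $H$ steps at a lock. A *position* $v$ is a node together with a step count. Let $G(v)$ be the set of gates on the path to $v$, including the current node if it is a gate.

**Keys and states.** The cryptographic assumption gives a pseudorandom function family $\phi_k:\{0,1\}^n\to\{0,1\}$ with $k\in\{0,1\}^n$ (Håstad et al., 1999; Goldreich et al., 1986). It is computable in polynomial time. For a uniform key, no polynomial-size oracle circuit distinguishes it from a random function with non-negligible advantage.

Each position $v$ has independent uniform *action keys* $k_{v,1},\dots,k_{v,\ell}$ and *mask keys* $k'_{v,p}$ for $p\in G(v)$. Each gate $p$ has a flag $b_p$, which is set to 1 when the gate is entered. A state at position $v$ is
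$$(v,x,(c_p)_{p\in G(v)}),\qquad x\in\{0,1\}^n,\quad c_p=b_p\oplus\phi_{k'_{v,p}}(x).$$
Its *correct action* is $(\phi_{k_{v,1}}(x),\dots,\phi_{k_{v,\ell}}(x))$.

To *advance from $v$ with flags $b$* means to move to the next position, draw a fresh uniform $x$, and mask the flags with the new position's keys. Advancing from the last position of a lock leads to an absorbing winning state. This state has reward 1, and all other rewards are zero.

**Items.** Lock $p$ has $L=H\ell$ action bits. Call the key of its $j$th bit *item $(p,j)$*. Item $g_p$ consists of all action keys of gate $p$ and all mask keys $k'_{v,p}$. Order the items as
$$(1,1),\dots,(1,L),\ g_1,\ (2,1),\dots,(2,L),\ g_2,\ \dots,\ g_{J-1},\ (J,1),\dots,(J,L).$$
To *lose at item $i$* is to enter an absorbing state that displays $i$ and all keys in items up to and including $i$.

**Transitions.** Use the convention $b_0=b_J=1$.

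- At gate $p$, an incorrect action sets $b_p=0$. The episode advances in either case.
- At lock $p$ with $b_{p-1}=0$, every action advances.
- At lock $p$ with $b_{p-1}=1$, an incorrect action loses at the item of its first incorrect bit. A correct action advances, with one exception: at the last position, it loses at $g_p$ if $b_p=0$.

**Probes.** For $p\in G(v)$, let $\sigma_{v,p}$ be the string formed by the two bits $0,1$, then $k'_{v,p}$, and then the action keys of $v$ if $v$ belongs to gate $p$. This string suffices to compute the updated flag $b_p$ from a state-action pair at $v$.

For each $v$, each $p\in G(v)$, each setting of the other flags, and each index $i$ of $\sigma_{v,p}$, add a *probe state*. Under every action, it advances from $v$ with those flags and with $b_p=\sigma_{v,p}[i]$. There are $\mathrm{poly}(n)$ probes, and none is reachable online.

**Offline data.** Let $\pi^e$ always play the correct action. Let $\nu$ be the equal mixture of $d^{\pi^e}$ and the uniform distribution on probe-action pairs.

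## 7 Conclusion

When Bellman backups can be fitted efficiently, the round complexity of hybrid RL is $\Theta(H\log A/(\varepsilon\log N))$, assuming one-way functions. HAC can thus be improved by a factor of order $H\log N/\varepsilon$, and no further.

Two questions remain. For exact least-squares oracles, our bounds leave the dependence on accuracy between $\log(1/\varepsilon)$ and $1/\varepsilon$. We also do not treat the second case of Zhou et al., where exploratory resets replace Bellman completeness.

## Appendix A. Proof of Theorem 1

Every winning episode reaches the winning state at time $1+Du+H\le2H+1$, and $\pi^e$ always wins. Hence $\pi^e$ is optimal. Since $\gamma^{2H+1}\ge1/32$,
$$V^{\pi^e}-V^\pi\ge\tfrac1{32}\Pr\nolimits_\pi(\text{lose}).\tag{1}$$
The bound $\bar C\le2$ follows from the definition of $\nu$.

### A.1 The function class

The transition rules give the following property.

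**(P)** Whether a state-action pair loses at an item up to $i$ is determined by the keys in items up to $i$.

Indeed, a loss at $(p,j)$ depends only on $b_{p-1}$ and on bits of lock $p$ up to $j$. A loss at $g_p$ depends only on $b_{p-1}$, $b_p$ and the bits of lock $p$.

A member of $\mathcal F$ is specified by:

- candidate values for all keys, and a cutoff item $i$ (possibly none);
- a set $S_v\subseteq G(v)$ and a table $U_v:\{0,1\}^{G(v)}\to[0,1]$ for each position;
- a value in $[0,1]$ for each probe and for the start state.

The function equals 1 at the winning state and 0 at losing states. At position $v$, it equals 0 if the candidate keys say that the pair loses at an item up to $i$. Otherwise it equals $U_v(\tilde b)$. Here $\tilde b_p$ is the updated flag according to the candidate keys when $p\in S_v$, and $\tilde b_p=1$ when $p\notin S_v$.

This description has $\mathrm{poly}(n)$ bits and $\mathrm{poly}(n)$ real entries, which gives the entropy bound.

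Let $f$ be any $[0,1]$-valued function equal to 1 at the winning state and 0 at losing states. The law of the state after advancing depends only on $v$ and the updated flags $b$. Thus $\mathcal T^\pi f$ vanishes on pairs that lose. On all other pairs at $v$, and on the probes of $v$, it equals
$$U_v^*(b)=\gamma\,\mathbb E[f(s',\pi)\mid\text{advance from }v\text{ with flags }b].\tag{2}$$
Taking the true keys, the last cutoff and $S_v=G(v)$ shows that $\mathcal T^\pi f\in\mathcal F$. This also applies to $f=Q^\pi$, so Assumption 1 holds.

### A.2 The backup solver

Put $\zeta=\xi/(16D+2)$. Each probe, and the start state, has $\mu$-mass at least $1/\mathrm{poly}(n)$. Polynomially many examples therefore estimate all their mean labels to within $\zeta$, with probability at least $1-\delta/2$.

*Tables.* The first two bits of each $\sigma_{v,p}$ are known. By (2), their probes give a table $U_v$ within $\zeta$ of $U_v^*$.

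*Flags.* Put $p$ in $S_v$ if flipping $b_p$ changes $U_v$ by more than $6\zeta$ for some setting of the other flags. Fix such a setting. The estimate at its $i$th probe is within $2\zeta$ of the table entry with $b_p=\sigma_{v,p}[i]$, and more than $4\zeta$ from the other entry. So the solver recovers $\sigma_{v,p}$ exactly. If $p\notin S_v$, flipping $b_p$ changes $U_v^*$ by at most $8\zeta$.

*Losses.* Let $i$ be the latest item among the losing states in the sample, if there are any. Use it as the cutoff and copy its displayed keys. Suppose that the sample has size at least $2\ln(2/\delta)/\xi^2$. With probability at least $1-\delta/2$, losing states of later items then have total $\mu$-mass at most $\xi^2/2$.

Let $E$ be the set of pairs that enter those later losing states from a lock. It has zero mass under $\nu$. Losing states are absorbing, so $d^\beta(E)$ is $(1-\gamma)/\gamma\le1$ times their occupancy. Hence $\mu(E)\le\xi^2/2$.

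Set all unrecovered keys arbitrarily, and use the estimated means at the probes and the start state. By (P), the resulting member of $\mathcal F$ has error at most $(8D+1)\zeta=\xi/2$ outside $E$. Its mean squared error is at most $\xi^2$.

### A.3 Supporting lemmas

**Lemma 1 (Hidden keys).** *Fix a cutoff item, possibly none, and call the keys in later items hidden. Run a polynomial-time learner for $r$ rounds, aborting if an episode loses after the cutoff. Then run one more episode, using a policy produced by the learner and a fixed path through the tree. Fix $m$ action bits on this path whose keys are hidden. The probability that there is no abort and all $m$ bits are played correctly is at most $2^{-m}+\mathrm{negl}(n)$.*

*Proof.* Simulate the experiment while storing flags in the clear, and stop the last episode before showing any losing state. No hidden key is ever displayed. Except with negligible probability, the sampled strings $x$ are all distinct.

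Process the hidden mask keys $k'_{v,p}$ in decreasing order of the depth of $v$. For each, replace the bits $c_p$ at position $v$ by fresh uniform bits.

Consider the moment when $k'_{v,p}$ is processed. Its only use other than masking is inside $\sigma_{v,p}$. Probes occur only in one-step offline samples, so that string affects only the bit $c_p$ at successors of $v$. Those bits have already been replaced, or do not exist if $v$ is the last position of a lock. The simulation therefore needs only oracle access to $\phi_{k'_{v,p}}$. By pseudorandomness, the replacement changes the probability of our event negligibly.

After these replacements, no string $\sigma_{v,p}$ of a hidden gate affects the simulation. Each hidden action key is then used only through evaluations of $\phi$, and we replace those by fresh uniform bits too.

There are polynomially many replacements. In the final experiment, each of the $m$ target bits is uniform and independent of everything the agent has seen when it plays that bit. The probability of the event is at most $2^{-m}$. ∎

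**Lemma 2 (The loss persists).** *For any policy, let $q_p$ be the probability that $b_p=1$ on leaving gate $p$, given that the gate is visited. Then $\Pr(\mathrm{lose})\ge(1-q_{J-1})/J$.*

*Proof.* Branching is independent of the actions, and $b_p$ is final before the branching below gate $p$. So $b_p=1$ has probability $q_p$ conditional on any lock below that gate. At lock $p$, the episode loses whenever $b_{p-1}=1$ and $b_p=0$. This has conditional probability at least $q_{p-1}-q_p$, where $q_0=1$. Each lock has probability $1/J$. Summing over $p=1,\dots,J-1$ proves the claim. ∎

### A.4 Final bound

Let $m=\lceil\log_2(16N^2)\rceil\le7\log_2N$. We may assume $N\le\mathrm{poly}(n)$, so each gate has $u\ell\ge m$ action bits for large $n$.

Let $I_0$ be the empty cutoff. Define $I_1,I_2,\dots$ by listing, for $p=1,\dots,J-1$, the items
$$(p,m),\ (p,2m),\ \dots,\ (p,\lfloor L/m\rfloor m),\ g_p.$$
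The list has more than $(J-1)L/m\ge R$ entries. Hence $I_R$ comes before $g_{J-1}$.

Fix $r<R$, and suppose that $I_{r+1}$ belongs to the part of the list for $p$. An episode can lose after $I_{r+1}$ in only two ways:

- It loses in lock $p$, having correctly played the $m$ bits after $I_r$.
- It loses in a lock $p'>p$, having correctly played every bit of gate $p'-1$.

Given the path, either way requires $m$ specified correct bits with keys after $I_r$.

Call round $r$ *bad* if one of its episodes loses after $I_r$. The policies in a round are chosen before any of its episodes is observed, so Lemma 1 applies to each episode separately. Round $r+1$ is therefore the first bad round with probability at most $N2^{-m}+\mathrm{negl}(n)$. There are at most $N$ rounds, so some round is bad with probability at most $1/16+\mathrm{negl}(n)$.

Apply Lemma 1 once more, to the output policy and the bits of gate $J-1$. For large $n$,
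$$\mathbb E[q_{J-1}]\le\tfrac1{16}+2^{-m}+\mathrm{negl}(n)\le\tfrac14.$$
Thus $q_{J-1}\le1/2$ with probability at least $1/2$. On this event, Lemma 2 and (1) give suboptimality at least $1/(64J)>\varepsilon$. ∎

## Appendix B. Proof of Theorem 2

Every estimate and solver call uses fresh samples. By Hoeffding's inequality and a union bound, we may assume that all meet their stated accuracy. Then $\mathrm{esc}_\beta(\pi_j)\le3\varepsilon_0$ whenever a critic is fitted. A new round starts only when the escape probability exceeds $\varepsilon_0$.

### B.1 Critic error

Let $e_j=\mathcal T^{\pi_j}f_j-f_j$. The Bellman operator is affine, so
$$e_j=\frac1K\sum_{k=1}^K\big(\mathcal T^{\pi_j}f^{(k-1)}-f^{(k)}\big)+\frac{\mathcal T^{\pi_j}f^{(K)}-\mathcal T^{\pi_j}f^{(0)}}K.$$
Each summand has $L_2$ norm at most $\sqrt2\,\xi$ under both $\nu$ and $d^\beta$. The last term is at most $\xi$ in absolute value. Therefore
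$$\kappa H\,\mathbb E_{d^\beta}|e_j|\le\varepsilon_0,\qquad H\,\mathbb E_{d^{\pi^e}}e_j\le\varepsilon_0.\tag{3}$$

Write $A_j(s,a)=f_j(s,a)-f_j(s,\pi_j)$. For any policy $\pi$ and stopping time $\tau\ge1$, possibly infinite, telescoping gives
$$\mathbb E_\pi\sum_{t=1}^{\tau}\gamma^tA_j(s_t,a_t)=\mathbb E_\pi\Big[(1-\gamma)\sum_{t<\tau}\gamma^tr_t+\gamma^\tau f_j(s_\tau,a_\tau)\Big]-\hat V_j-\mathbb E_\pi\sum_{t<\tau}\gamma^te_j(s_t,a_t).\tag{4}$$

Take $\tau$ to be the escape time of $\pi$ from $\beta$. The first expectation on the right is within $\mathrm{esc}_\beta(\pi)$ of $V^\pi$. Before $\tau$ the likelihood ratio is at most $\kappa$, so (3) bounds the last term by $\varepsilon_0$. Hence
$$\Big|\mathbb E_\pi\sum_{t=1}^{\tau}\gamma^tA_j(s_t,a_t)-(V^\pi-\hat V_j)\Big|\le\mathrm{esc}_\beta(\pi)+\varepsilon_0.\tag{5}$$
For $\pi=\pi_j$ the sum has mean zero, and so
$$|V^{\pi_j}-\hat V_j|\le4\varepsilon_0.\tag{6}$$

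### B.2 Progress in one iteration

Let $\Delta_j=V^{\pi^e}-\hat V_j$. Suppose, for a contradiction, that $\Delta_j\ge4\varepsilon_0$ for every evaluated iterate.

The inequalities of Jensen and Hoeffding, applied to the softmax normalizer, give
$$\eta A_j-\eta^2/8\le\ln(\pi_{j+1}/\pi_j)\le\eta A_j.\tag{7}$$
Define
$$\Phi_j=\mathbb E_{\pi^e}\sum_{t\ge1}\gamma^t\ln\frac1{\pi_j(a_t|s_t)}.$$
It is nonnegative, and $\Phi_1\le H\ln A$. Apply (4) with $\pi=\pi^e$ and $\tau=\infty$, and use (3) and (7):
$$\Phi_j-\Phi_{j+1}\ge\eta(\Delta_j-2\varepsilon_0)\ge\eta\Delta_j/2.\tag{8}$$
Completing all $T$ iterations would make the potential negative. So the algorithm must use $R_{\max}$ rounds.

### B.3 Progress in one round

Consider any round other than the last. Suppose that it deploys $\beta$, contains $k$ iterations with average gap $\Delta\ge4\varepsilon_0$, and is followed by the deployment of $\pi'$. Put $p=\mathrm{esc}_\beta(\pi')\ge\varepsilon_0$. The policy $\pi'$ is itself evaluated, so (6) gives $V^{\pi'}\le V^{\pi^e}$.

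Let $W=W_{\tau\wedge t_*}$ be the stopped likelihood ratio of $\pi'$ to $\beta$. Conditioning on $t_*$ and applying optional stopping gives $\mathbb E_{\pi'}[1/W]=1$. The function $\ln w+1/w-1$ is nonnegative, and $W>\kappa$ with probability $p$. Therefore
$$\mathbb E_{\pi'}\ln W\ge p(\ln\kappa-1)\ge\tfrac p2\ln\kappa.$$
On the other hand, summing (7) and (5) over the iterations of the round gives
$$\mathbb E_{\pi'}\ln W=\mathbb E_{\pi'}\sum_{t=1}^\tau\gamma^t\ln\frac{\pi'(a_t|s_t)}{\beta(a_t|s_t)}\le\eta k(\Delta+2p).$$
By (8), the potential falls during this round by at least
$$\frac{\eta k\Delta}2\ge\frac{\ln\kappa}{4(1/p+2/\Delta)}\ge\frac{\varepsilon_0\ln\kappa}6.$$

### B.4 Final bound

Over $R_{\max}-1$ rounds the potential would fall by more than $H\ln A$, which is impossible. Some evaluated iterate therefore has $\Delta_j<4\varepsilon_0$. The selected iterate has $\hat V_j\ge V^{\pi^e}-6\varepsilon_0$. By (6), its true value is at least $V^{\pi^e}-10\varepsilon_0=V^{\pi^e}-\varepsilon$. ∎

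## Appendix C. Proof of Theorem 3

### C.1 The instance

Set
$$L=\Big\lfloor\frac H4\ln\frac1{256\varepsilon}\Big\rfloor,\qquad u=\lceil\log_A(16N^2)\rceil,\qquad k=\lceil800\ln(32N^2L)\rceil.$$
Then $L\ge H\ln(1/\varepsilon)/24$ and $u\le7\log_AN$. The hypothesis thus gives $(R+1)u\le L$.

A dummy start state leads to $x_1$. There are states $x_1,\dots,x_{L+1}$, a uniform secret $z\in[A]^L$, and a *hall* of $M$ states for each $h\le L$. Independently, each hall state is a *corridor* or a *lottery* with equal probability. Each lottery has an independent fair coin, fixed with the instance.

At $x_h$, action $z_h$ leads to a uniform corridor of hall $h$. Every other action leads to a uniform lottery of that hall. Corridors lead to $x_{h+1}$. A lottery leads to an absorbing state of reward 1 or 0, according to its coin. The goal $x_{L+1}$ is absorbing with reward $\frac12+\frac1{32}$. All other rewards are $\frac12$, so a lottery $s$ has value $v_s=\frac12\pm\frac\gamma2$.

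Below, $o(1)$ refers to $M\to\infty$. It accounts for repeated samples, for the mass of $k$ states, and for deviations of the proportions of types and coins from one half. Taking $M=\mathrm{poly}(N,H,1/\varepsilon)$ suffices. We condition on typical proportions only at the end, which changes probabilities by $o(1)$.

The comparator plays $z$. The distribution $\nu$ draws its state from $d^{\pi^e}$ and its action uniformly, so $\bar C\le A$. Every policy satisfies
$$V^\pi=\tfrac12+\tfrac{\gamma^{2L+1}}{32}\Pr\nolimits_\pi(\text{goal})+o(1),\qquad\text{where }\tfrac{\gamma^{2L+1}}{32}\ge4\varepsilon.\tag{9}$$

Let $I=[\frac12-\frac1{32},\frac12+\frac1{32}]$. A member of $\mathcal F$ takes the true values at absorbing states. At the start state and at each $x_h$ with $h\le L$, it takes arbitrary values in $I$. On each hall separately, it ignores the action and has one of two forms:

- *Plain:* a constant in $I$, except for arbitrary values in $[0,1]$ on at most $k$ states.
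- *Informed:* a constant in $I$ on corridors, and $v_s$ on each lottery $s$.

Every backup is informed on every hall. At $x_h$, it is within $\gamma(\frac1{32}+o(1))\le\frac1{32}$ of $\frac12$. So $\mathcal F$ is Bellman complete. It is also closed, and therefore contains every $Q^\pi$. Its metric entropy is $O(L(A+k)\log(M/\xi))$.

Least squares separates over the halls. On each hall, the oracle returns a best plain function, chosen from the data alone, unless an informed function is strictly better.

### C.2 Invented labels reveal nothing

**Lemma 3.** *Fix the types in a hall and a weighted dataset. With probability at least $1-e^{-k/800}$ over the coins, no informed function is strictly better than every plain function.*

*Proof.* Merge the examples at each state $s$ into one, with total weight $w_s$ and mean label $y_s$. If at most $k$ lotteries have positive weight, a plain function can copy any informed function on the data.

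Otherwise let $w$ be the $k$th largest lottery weight, and put $w'_s=\min\{w_s,w\}$. Compare an informed function to the plain function that has the same constant and equals $y_s$ on the $k$ heaviest lotteries. The excess loss of the informed function is at least
$$\sum_{\text{lotteries }s}w'_sZ_s,\qquad Z_s=(v_s-y_s)^2-\max_{c\in I}(c-y_s)^2.$$
The $Z_s$ are independent, and each has range at most 1. Their means are at least $\gamma^2/4-1/32-1/1024>1/40$. Also,
$$\frac{(\sum_s w'_s)^2}{\sum_s (w'_s)^2}\ge\frac{\sum_sw'_s}{w}\ge k.$$
Hoeffding's inequality completes the proof. ∎

### C.3 Final bound

Treat one episode of the output policy as round $R+1$. Call round $r$ *bad* if one of its episodes reaches $x_{ru+1}$.

Fix $r\le R$. Consider a modified experiment that aborts if an episode in the first $r$ rounds reaches $x_{ru+1}$. Its oracle uses only plain functions on halls after $ru$.

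Before round $r+1$, the learner's view in this experiment is independent of the coins in those halls, because no offline transition starts at a lottery. By Lemma 3, all oracle answers up to that point agree with the true oracle, except with probability $NLe^{-k/800}$.

In the modified experiment, those halls appear only through sampled state names. The types are exchangeable. Unless a name repeats, the names are therefore uniformly random distinct elements, whatever $z$ is. This remains true for the names met during one further episode. That episode must guess $u$ independent uniform actions to reach $x_{(r+1)u+1}$, and it succeeds with probability at most $A^{-u}+o(1)$.

We may assume $R\le N$. Summing over the possible first bad rounds, some round is bad with probability at most
$$2N\big(NA^{-u}+NLe^{-k/800}\big)+o(1)\le\tfrac3{16}+o(1)\le\tfrac14.$$
Since $(R+1)u\le L$, the expected probability that the output policy reaches the goal is at most $1/4$. By Markov's inequality, this probability is at most $1/2$ at least half the time. In that case, (9) gives suboptimality at least $2\varepsilon-o(1)>\varepsilon$. ∎
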